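# A Note on Model-Checking Bounded Multi-Pushdown Systems by Bracket Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of a theorem of Bansal and Demri: model-checking multi-pushdown systems against Multi-CaRet, over runs with at most $k$ contexts, is ExpTime-complete when $k$ is an input written in unary. Regularity constraints on stack contents are allowed. The upper bound uses one outside fact, the polynomial-time test of whether a context-free language meets a regular language. The lower bound is inherited from the one-stack case. With $k$ in binary, the same algorithm runs in NExpTime, and we show that this is optimal. We also reprove the 2ExpTime upper bounds for phase-bounded runs (unary bound) and for order-bounded runs.

## 1 Introduction

*Multi-pushdown systems.* A finite control with several stacks models a concurrent recursive program. Two stacks can simulate a Turing machine, so verification is restricted to classes of runs, such as those with few context switches [18]. Bansal and Demri [5] study this question for Multi-CaRet, a multi-stack version of the logic CaRet [1]. Their main result is that context-bounded model-checking is ExpTime-complete when the bound is in unary, and in 2ExpTime when it is in binary.

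*The difficulty with infinite runs.* An obligation created by a formula may be postponed forever, buried under a call that never returns, or left on a stack that is never used again. To exclude these failures, the product system of [5] has a set of formulae and two tags for each stack, nineteen transition conditions and four families of Büchi sets. It is analysed by iterating $\mathrm{post}^\star$, bounding the growth of the resulting automata, and solving a Büchi problem for pushdown systems. Regularity constraints need a further construction.

*Content.* Three observations make this machinery unnecessary.

1. We let the abstract successor of an idle stack be the next position. A stack that is never used again is then no special case.
2. A bounded run has infinitely many *cuts*, positions that no call–return pair straddles. Every infinite chain of global or abstract successors visits all later cuts. One local equation therefore enforces all until formulae.
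3. Between two cuts lies a finite segment in which every prediction about a return can be checked. The check is a context-free condition on each stack.

We obtain the following results, all valid with or without regularity constraints.

- For **context-bounded runs**, the problem is ExpTime-complete with $k$ in unary and NExpTime-complete with $k$ in binary (Corollary 8). The exact complexity of the binary case is left open in [5].
- For **order-bounded runs**, it is in 2ExpTime. For **phase-bounded runs**, it is in 2ExpTime with $k$ in unary and in 3ExpTime with $k$ in binary (Corollary 10).

This covers Corollaries 12–15 of [5]. The proof of the main result ends in Section 5.1.

*Comparison with earlier works.* Besides [5], the closest work is by La Torre and Napoli [14], who translate the logic without regularity constraints into Büchi multi-pushdown systems. Their paper and [4], which concerns LTL, treat scope-bounded runs, which we do not. The general methods of [7,8] encode behaviours as trees and use decision procedures on trees. Our proof needs neither such procedures nor any algorithm for infinite runs of pushdown systems.

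Several ingredients are borrowed. Labelling positions by subformulae is the tableau method [19], and saving labels at calls comes from [1]. Automaton states are stored with stack cells in [12]. Our marks are a variant of the breakpoints of Miyano and Hayashi [17]. Cutting a run where the stack is lowest is classical for one stack [9], and related decompositions for several stacks appear in [2,3]. Guessing the states at context switches and checking each stack separately is also known [10,15]. Our contribution is the reduction of Section 4, which brings the whole logic down to finite bracket words without tags or generalized Büchi conditions.

## 2 Preliminaries

We write $[N]$ for $\{1,\dots,N\}$.

### 2.1 Multi-Pushdown Systems

**Definition 1.** A *multi-pushdown system* $P=(G,N,\Gamma,\Delta_1,\dots,\Delta_N)$ has a finite set of states $G$, a finite alphabet $\Gamma\ni\bot$, and a set of transitions $\Delta_s$ for each stack $s\in[N]$. A transition $(g,a,g',\mathfrak a)\in\Delta_s$ applies when the state is $g$ and stack $s$ contains a word $wa$. The state becomes $g'$, and the content of stack $s$ becomes $wab$, $wb$ or $w$, according as the action $\mathfrak a$ is $\mathsf{call}(b)$, $\mathsf{internal}(b)$ or $\mathsf{return}$.

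The sets $\Delta_s$ are regarded as disjoint. Transitions keep $\bot$ at the bottom of each stack and nowhere else, and a stack containing only $\bot$ is *empty*. Given an initial state $g_0$, a *run* is an infinite sequence of transitions $\delta_0\delta_1\cdots$ that can be executed from $g_0$ with empty stacks. The stack of $\delta_t$ is *active* at position $t$, and $w^t_s$ is the content of stack $s$ just before $\delta_t$. The enhanced systems of [5], whose states name the active stack, are a special case.

On each stack, calls and returns are *matched* like parentheses. Every return matches a call, but a call may be unmatched.

### 2.2 Restrictions on Runs

**Definition 2.** Let $k\ge1$. A run is

- *$k$-bounded* if $\mathbb N$ splits into at most $k$ intervals (*contexts*), each with a single active stack;
- *$k$-phase-bounded* if $\mathbb N$ splits into at most $k$ intervals (*phases* [13]), each with returns on at most one stack;
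- *order-bounded* if the stacks $1,\dots,s-1$ are empty at every return on stack $s$.

Any other ordering of the stacks is handled by renaming them.

A position $t$ is a *cut* if no call before $t$ is matched by a return at or after $t$. Equivalently, $|w^u_s|\ge|w^t_s|$ for all $s$ and all $u\ge t$. In particular, $0$ is a cut.

**Lemma 3.** *A run that is bounded in any of these three senses has infinitely many cuts.*

*Proof.* In the first two cases, all returns from some position on are on one stack $s$. For any later $T$, a position $t\ge T$ minimizing $|w_s^t|$ is a cut.

In the third case, given $T$, choose $t\ge T$ minimizing $(|w_1^t|,\dots,|w_N^t|)$ lexicographically. Suppose a return at $u\ge t$ takes a stack $s$ below its height at $t$. The smaller stacks are then empty, so the vector at $u+1$ is smaller, a contradiction. Hence $t$ is a cut. ∎

## 3 The Specification Language Multi-CaRet

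### 3.1 Definition

Formulae are built from the atoms $g\in G$, $s\in[N]$, $\mathsf{call}$, $\mathsf{return}$, $\mathsf{internal}$ and $\mathtt{in}(s,\mathcal A)$ with $\neg$, $\vee$, $\mathsf X$, $\mathsf U$, $\mathsf X^{\mathsf a}_s$, $\mathsf U^{\mathsf a}_s$, $\mathsf X^{\mathsf c}_s$ and $\mathsf U^{\mathsf c}_s$. At position $t$, the first five kinds of atoms test the source state, the stack and the action of $\delta_t$. The *regularity constraint* $\mathtt{in}(s,\mathcal A)$ holds if the nondeterministic finite automaton $\mathcal A$ (without $\varepsilon$-moves) accepts $w_s^t$.

For a partial function $f$ on positions, define two operators.

- $\mathsf X_f\psi$ holds at $t$ if $f(t)$ is defined and satisfies $\psi$.
- $\psi\,\mathsf U_f\,\chi$ holds at $t$ if, for some $j\ge0$, $f^j(t)$ is defined and satisfies $\chi$, and $f^i(t)$ satisfies $\psi$ for all $i<j$. For the least such $j$, we call $f^j(t)$ the *witness*.

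The operators $\mathsf X$ and $\mathsf U$ correspond to $f(t)=t+1$. The others use two functions, each undefined when the position described does not exist.

- $\mathrm{succ}^{\mathsf a,s}(t)$ requires that $s$ is active at $t$ and $\delta_t$ is not a return. It is the least $u>t$ at which $s$ is active and $|w_s^u|=|w_s^t|$.
- $\mathrm{succ}^{\mathsf c,s}(t)$ is the greatest $u<t$ at which $s$ is active and $|w_s^u|=|w_s^t|-1$.

For $f=\mathrm{succ}^{b,s}$, the operator $\mathsf X^b_s$ is $\mathsf X_f$. The formula $\psi\,\mathsf U^b_s\,\chi$ evaluates $\psi\,\mathsf U_f\,\chi$ at the first position $\ge t$ (if $b=\mathsf a$) or the last position $\le t$ (if $b=\mathsf c$) at which $s$ is active. It is false if there is no such position. A run satisfies a formula if position $0$ does.

*A more convenient set of operators.* We use $2N+2$ partial functions, called *moves*. The moves $+$ and $-$ are successor and predecessor on $\mathbb N$, the move $\gamma_s$ is $\mathrm{succ}^{\mathsf c,s}$, and

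$$\alpha_s(t)=\begin{cases}r+1&\text{if $t$ is a call on $s$ matched by the return $r$,}\\ \text{undefined}&\text{if $t$ is a return or an unmatched call on $s$,}\\ t+1&\text{otherwise, even if $s$ is not active.}\end{cases}$$

The moves $+$ and $\alpha_s$ are *forward*. By the definition of a cut, **a forward move never jumps over a cut**.

The position $\gamma_s(t)$ is the call that created the current top cell of stack $s$. Thus $\gamma_s(0)$ is undefined, and

$$\gamma_s(t+1)=\begin{cases}t&\text{if $t$ is a call on $s$,}\\ \gamma_s(u)&\text{if $t$ is a return on $s$ matching the call $u$,}\\ \gamma_s(t)&\text{otherwise.}\end{cases}\tag{1}$$

The cells below the top have not changed since that call. So if $a$ is the top letter of $w_s^t$,

$$w_s^t=w_s^{\gamma_s(t)}\,a,\tag{2}$$

where the first factor is the empty word if $\gamma_s(t)$ is undefined.

**Lemma 4.** *Every formula can be rewritten in polynomial time into an equivalent one whose temporal operators are all of the form $\mathsf X_f$ or $\mathsf U_f$ with $f$ a move.*

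*Proof.* If $s$ is active at $t$, then $\mathrm{succ}^{\mathsf a,s}(t)$ is the first position $\ge\alpha_s(t)$ at which $s$ is active. While $s$ is inactive, $\alpha_s$ advances one position at a time. This gives the first line below, and the second restates the definitions:

$$\begin{aligned}\mathsf X^{\mathsf a}_s\psi&\equiv s\wedge\mathsf X_{\alpha_s}\big((\neg s)\,\mathsf U_+\,(s\wedge\psi)\big),&\psi\,\mathsf U^{\mathsf a}_s\,\chi&\equiv(\neg s\vee\psi)\,\mathsf U_{\alpha_s}\,(s\wedge\chi),\\ \mathsf X^{\mathsf c}_s\psi&\equiv\mathsf X_{\gamma_s}\psi,&\psi\,\mathsf U^{\mathsf c}_s\,\chi&\equiv(\neg s)\,\mathsf U_-\,\big(s\wedge(\psi\,\mathsf U_{\gamma_s}\,\chi)\big).\end{aligned}$$

Neither $\psi$ nor $\chi$ is duplicated. ∎

### 3.2 Decision Problems

The problem BMC takes $P$, $g_0$, a formula $\phi$ and a bound $k$, and asks whether some $k$-bounded run satisfies $\phi$. The problems PBMC and OBMC ask the same for $k$-phase-bounded and order-bounded runs. We write $n$ for the size of $(P,g_0,\phi)$, and we assume that $\phi$ has the form given by Lemma 4.

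## 4 From Model-Checking to Finite Paths

We first express satisfaction by conditions that relate a position to its images under the moves. We then check these conditions along the paths of a finite graph.

### 4.1 Labelled Runs

Let $\mathcal A_p$ be the automaton $\mathcal A$ with $p$ as its only final state. Let $\mathrm{Cl}$ consist of the subformulae of $\phi$, together with all $\mathtt{in}(s,\mathcal A_p)$ such that $\mathtt{in}(s,\mathcal A)$ occurs in $\phi$. A *label* consists of

- a transition and letters $a_1,\dots,a_N\in\Gamma$;
- a subset of $\mathrm{Cl}$, whose elements are said to belong to the label;
- a bit $\mathrm{mark}$, and a bit $\mathrm{delay}_\theta$ for each $\theta=\psi\,\mathsf U_f\,\chi$ in $\mathrm{Cl}$ with $f$ forward.

A label is *marked* if $\mathrm{mark}=1$. We also use a symbol $\mathsf{nil}$, to which no formula belongs.

A *window* $W$ consists of a label $W_0$, its *centre*, and, for each move $f$, an entry $W_f$ that is a label or $\mathsf{nil}$. Let $a_1,\dots,a_N$ be the letters of $W_0$. The window is *legal* if it meets the following conditions, where formulae range over $\mathrm{Cl}$.

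**(W1)** If the transition of $W_0$ is $(g,a,g',\mathfrak a)\in\Delta_s$, then $a_s=a$ and $W_+$ is a label whose transition leaves $g'$. The letters of $W_+$ agree with those of $W_0$ on the other stacks. Its $s$-th letter is $b$ if $\mathfrak a$ is $\mathsf{call}(b)$ or $\mathsf{internal}(b)$. If $\mathfrak a$ is a return, it is the $s$-th letter of $W_{\gamma_s}$, which must be a label.

**(W2)** An atom other than $\mathtt{in}(s,\mathcal A)$ belongs to $W_0$ iff it is true of the transition of $W_0$. Membership in $W_0$ respects $\neg$ and $\vee$, and $\mathsf X_f\psi\in W_0$ iff $\psi\in W_f$.

**(W3)** $\mathtt{in}(s,\mathcal A)\in W_0$ iff $\mathcal A$ can read $a_s$ from some state $p$ into a final state, where either $\mathtt{in}(s,\mathcal A_p)\in W_{\gamma_s}$, or $W_{\gamma_s}=\mathsf{nil}$ and $p$ is initial.

**(W4)** $\theta=\psi\,\mathsf U_f\,\chi$ belongs to $W_0$ iff $\chi\in W_0$, or $\psi\in W_0$ and $\theta\in W_f$.

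**(W5)** If such a $\theta$ belongs to $W_0$, $\chi\notin W_0$ and $f$ is forward, then, as integers,
$$\mathrm{delay}_\theta(W_0)=\mathrm{mark}(W_0)+\mathrm{delay}_\theta(W_f).$$

A *labelling* of a run gives each position $t$ a label $\lambda(t)$ whose transition is $\delta_t$ and whose letters are the top letters of the stacks at $t$. Its window at $t$ has centre $\lambda(t)$ and entries $\lambda(f(t))$, read as $\mathsf{nil}$ when $f(t)$ is undefined.

**Lemma 5.** *A run with infinitely many cuts satisfies $\phi$ iff it has a labelling in which all windows are legal, $\phi\in\lambda(0)$, and infinitely many cuts are marked.*

*Proof.* Suppose the run satisfies $\phi$. Put in $\lambda(t)$ the formulae true at $t$. Conditions (W1)–(W4) follow from the semantics and (2). Choose cuts $m_0<m_1<\cdots$ such that every forward until formula of $\mathrm{Cl}$ true at $m_i$ has its witness at or before $m_{i+1}$. Mark exactly these positions.

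Let $\theta=\psi\,\mathsf U_f\,\chi$ be forward. Where $\theta$ is false, set $\mathrm{delay}_\theta=0$. If it is true at $t$, let $\mathrm{delay}_\theta$ count the marks on the chain $t,f(t),\dots$ strictly before the witness. If $m_i$ is one of these marks, then $\theta$ holds at $m_i$ with the same witness, so no later mark is counted. The count is therefore a bit, and (W5) holds.

Conversely, take such a labelling. We show that a formula of $\mathrm{Cl}$ belongs to $\lambda(t)$ iff it is true at $t$. For regularity constraints, this follows from (W3) and (2) by induction on $t$. We continue by induction on formulae. By (W2), only the case $\theta=\psi\,\mathsf U_f\,\chi$ needs an argument.

If $\theta$ is true at $t$, applying (W4) repeatedly, from the witness back to $t$, gives $\theta\in\lambda(t)$. Now suppose that $\theta\in\lambda(t)$ is false at $t$. Then $\chi\notin\lambda(t)$. By (W4), $\psi$ is true at $t$, the position $f(t)$ is defined, and $\theta\in\lambda(f(t))$. Moreover, $\theta$ is false at $f(t)$. Iterating gives an infinite chain $t,f(t),\dots$, so $f$ is forward and the chain visits every cut after $t$. By (W5), $\mathrm{delay}_\theta$ never increases along the chain and drops at each of infinitely many marked cuts. This is impossible. ∎

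### 4.2 Synchronized Product

The graph $H$ has the legal windows as vertices. The stack, action and mark of a window are those of its centre. There is an edge $W\to W'$ when the conditions below hold. The edge belongs to the stack of $W$, and it carries a bracket if $W$ calls or returns.

**(E1)** $W_+=W'_0$ and $W'_-=W_0$.

**(E2)** For each stack $s$ on which $W$ neither calls nor returns, $W_{\alpha_s}=W'_0$ and $W'_{\gamma_s}=W_{\gamma_s}$.

**(E3)** If $W$ calls on $s$, then $W'_{\gamma_s}=W_0$. The edge carries an opening bracket with value $(W_{\alpha_s},W_{\gamma_s})$.

**(E4)** If $W$ returns on $s$, then $W_{\alpha_s}=\mathsf{nil}$. The edge carries a closing bracket with value $(W'_0,W'_{\gamma_s})$.

A legal window is *initial* if $W_-$ and all $W_{\gamma_s}$ are $\mathsf{nil}$, and its centre contains $\phi$, has a transition leaving $g_0$ and has all letters equal to $\bot$. A window is described by polynomially many bits, so $H$ can be built in time $2^{\mathrm{poly}(n)}$.

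Match the brackets of a finite or infinite word like parentheses. The word is *good* if every closing bracket has a partner with the same value, and every unmatched opening bracket has a value of the form $(\mathsf{nil},y)$. A sequence of edges is *good* if, for each stack, the brackets on the edges of that stack form a good word. Any concatenation of finite good sequences is good, because each closing bracket finds its partner within its own factor.

An infinite path *describes* a run if its centres form a labelling of that run.

**Theorem 6.**

**(I)** *Let $\pi$ be a good path from an initial window to a marked window $W$, and let $\sigma$ be a nonempty good path from $W$ to $W$. Then $\pi\sigma^\omega$ describes a run satisfying $\phi$.*

**(II)** *Every run that satisfies $\phi$ and has infinitely many cuts is described by a path from an initial window, in which infinitely many cuts are marked and every segment between two cuts is good.*

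*Proof.* (I) Write $\pi\sigma^\omega=W^0W^1\cdots$ and $\lambda(t)=W^t_0$. This path is good, and its calls and returns are matched exactly as its brackets are. Define the moves from this matching, using (1) for $\gamma_s$. We claim that $W^t_f=\lambda(f(t))$ for all $t$ and $f$.

For $+$ and $-$, this is (E1) and initiality. If a call $u$ on stack $s$ is matched by a return $r$, equality of the bracket values says
$$W^u_{\alpha_s}=\lambda(r+1),\qquad W^{r+1}_{\gamma_s}=W^u_{\gamma_s}.\tag{3}$$
If $u$ is unmatched, goodness gives $W^u_{\alpha_s}=\mathsf{nil}$. With (E2) and (E4), this proves the claim for $\alpha_s$. By (E2), (E3) and (3), the entries $W^t_{\gamma_s}$ follow the recurrence (1), starting from $\mathsf{nil}$. This proves the claim for $\gamma_s$.

By induction on $t$, using (W1) and (2), the first $t$ transitions can be executed and lead to the state and top letters recorded in $\lambda(t)$. So $\lambda$ is a labelling of a run, and its windows are the $W^t$. Each copy of $\sigma$ starts at a marked cut, and Lemma 5 applies.

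(II) Take the labelling given by Lemma 5. By the definition of the moves and by (1), its windows form a path from an initial window, (3) holds for each matched pair, and $W^u_{\alpha_s}=\mathsf{nil}$ for each unmatched call $u$ on $s$. So the path is good. No matched pair straddles a cut, so the segments between cuts are good too. ∎

## 5 Complexity Analysis with Bounded Runs

### 5.1 Context-Bounded Runs

The set $D$ of finite good words is generated by the context-free grammar
$$S\to B\ \mid\ B\,\langle_{(\mathsf{nil},y)}\,S,\qquad B\to\varepsilon\ \mid\ \langle_x\,B\,\rangle_x\,B,$$
where the subscripts range over the bracket values of $H$. For vertices $V,V'$ of $H$, let $L(V,V')$ be the set of bracket words of the nonempty paths from $V$ to $V'$ whose edges all belong to the stack of $V$. These edges, with a fresh copy of $V$ as initial state, form a finite automaton for $L(V,V')$.

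**Proposition 7.** *Some $k$-bounded run satisfies $\phi$ iff there are vertices $V_0,\dots,V_m$ of $H$, with $1\le m\le k$, such that:*

*(a) $V_0$ is initial, and $V_m$ is marked and has the same stack as $V_{m-1}$;*

*(b) for each stack $s$, $D$ meets the concatenation, by increasing $i<m$, of those languages $L(V_i,V_{i+1})$ for which $V_i$ has stack $s$;*

*(c) $D$ meets $L(V_m,V_m)$.*

*Proof.* Assume (a)–(c). For each stack, choose a word as in (b) and paths spelling its factors. Each index $i<m$ concerns exactly one stack, so we get one path $\pi_i$ from $V_i$ to $V_{i+1}$, and $\pi=\pi_0\cdots\pi_{m-1}$ is good. Condition (c) gives a good cycle $\sigma$. By Theorem 6(I), $\pi\sigma^\omega$ describes a run satisfying $\phi$. Its active stack is constant on each of $\pi_0,\dots,\pi_{m-2}$ and on $\pi_{m-1}\sigma^\omega$, so it is $k$-bounded.

Conversely, take a run with $m\le k$ contexts that satisfies $\phi$, and apply Lemma 3 and Theorem 6(II). As $H$ is finite, two marked cuts strictly after the start of the last context have the same window. Call it $V_m$, and let $V_0,\dots,V_{m-1}$ be the windows at the starts of the contexts. The segment from $0$ to the first of these cuts gives (b), and the segment between them gives (c). ∎

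We use two published facts.

- Given a context-free grammar and a finite automaton, one can decide in polynomial time whether their languages meet, by the product construction of [6].
- LTL model-checking of pushdown systems is ExpTime-hard when the system and the formula are both inputs [9].

**Corollary 8.** *With or without regularity constraints, BMC is (I) ExpTime-complete when $k$ is in unary, and (II) NExpTime-complete, hence in 2ExpTime, when $k$ is in binary.*

*Proof.* A sequence $V_0,\dots,V_m$ is checked by $N+1$ intersection tests, in time polynomial in $n$, $k$ and $|H|=2^{\mathrm{poly}(n)}$. Trying all sequences takes time $2^{(k+1)\,\mathrm{poly}(n)}$, which gives the upper bound in (I). Guessing one gives the upper bound in (II).

Hardness in (I) is the case $N=k=1$, as in [5]. For (II), fix a nondeterministic one-tape Turing machine running in time $2^{p(|x|)}$ on input $x$, with $p$ a polynomial. Build a system that holds the tape to the left and to the right of the head on two stacks. It writes $x$, simulates each machine step by a constant number of transitions, and on acceptance loops forever on stack 1 in a state $g_{\rm acc}$. Take $k=c(|x|+2^{p(|x|)})$ for a large enough constant $c$. This number has polynomially many bits, and $x$ is accepted iff some $k$-bounded run satisfies $(\neg g_{\rm acc})\,\mathsf U\,g_{\rm acc}$. ∎

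### 5.2 Complexity Results for Other Boundedness Notions

Theorem 6 also applies to the other two restrictions, so only the search for finite good paths changes. We use the stack tree of [13,16] and the shuffle and merge operations behind split-width [11]. Exponential width bounds are known from those papers. We include a direct argument to keep the note self-contained.

A *bracket graph* is a finite graph whose edges belong to $N$ stacks and may carry brackets, as in $H$. An *arc* of a good path is a matched pair of edges. A finite good path is *$m$-ordered* if its arcs can be given ranks in $[m]$ so that arcs of equal rank belong to the same stack, and no arc closes while an arc of smaller rank is open.

**Lemma 9.** *Given a bracket graph $K$ and $m\ge1$, one can compute in time $(2^N|K|)^{2^{O(m)}}$ a set $R$ of pairs of vertices with two properties. Every pair in $R$ is joined by a nonempty good path, and $R$ contains the pair of endpoints of every nonempty $m$-ordered path.*

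*Proof.* Let $d=2^m+2$. A *piece* is a list of at most $d$ nonempty finite paths, its *parts*, whose edges, read in order, form a good sequence. *Link* each opening bracket to its partner, or to $\infty$ if it has none. The *profile* of a piece records the endpoints of each part, and the triples $(s,i,j)$ such that a link of stack $s$ leads from part $i$ to part $j$, with $j=\infty$ allowed.

Start from the pieces with at most two edges, and close under two operations.

- *Merge* two consecutive parts, if the first ends where the second starts.
- *Shuffle* the lists of two pieces with at most $d$ parts in total. This is forbidden if two links of the same stack, one from each piece, would lead from part $i$ to part $j$ and from part $i'$ to part $j'$ with $i<i'<j<j'$.

Links without crossings necessarily form the parenthesis matching, so a shuffle yields a piece with the same links. For both operations, the profiles determine whether the operation is allowed and the profile of the result. There are at most $d\,|K|^{2d}\,2^{Nd(d+1)}$ profiles, and two lists have at most $2^d$ shuffles. The obtainable profiles can thus be computed by saturation in the stated time. Let $R$ consist of the endpoint pairs of those with a single part.

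It remains to obtain every nonempty $m$-ordered path. Number its edges from $1$ and arrange them in a tree: the parent of a closing edge is its partner, and the parent of any other edge $t>1$ is $t-1$. For a non-closing edge $t$, let $T(t)$ be its subtree, a set closed under partners. For any other index, put $T(t)=\emptyset$. For non-closing $t$ we have a disjoint union
$$T(t)=\{t,r\}\cup T(t+1)\cup T(r+1)\qquad\text{or}\qquad T(t)=\{t\}\cup T(t+1),$$
according as $t$ has a partner $r$ or not. We claim that each $T(t)$ has at most $2^{m-1}$ maximal intervals. Given this, the pieces formed by these intervals are obtained bottom-up, by shuffling in the order of the path and then merging. The last of them, $T(1)$, is the whole path.

To prove the claim, colour $T(t)$ black and the other edges white. The two ends of an arc have the same colour. For $u\ge t$ and $j\in[m]$, list the colours of the arcs of rank $j$ that are open after edge $u$, outermost first, and append the colour of $u$. Let $b_j$ count the colour changes in this list, and put
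$$\Phi=\sum_{j=1}^m2^{m-j}b_j.$$
All edges before $t$ are white. So at $u=t$ each $b_j\le1$, and $\Phi\le2^m-1$.

If $u+1$ has the colour of $u$, no $b_j$ changes. Otherwise $u$ is not the parent of $u+1$, so $u+1$ closes the innermost open arc of some rank $j$. Then $b_j$ drops by one, $b_i$ stays zero for $i<j$, and $b_i$ grows by at most one for $i>j$. Hence $\Phi$ drops by at least one. The colour therefore changes at most $2^m-1$ times after $t$, which proves the claim. ∎

**Corollary 10.** *With or without regularity constraints, (I) OBMC is in 2ExpTime, and (II) PBMC is in 2ExpTime when $k$ is in unary and in 3ExpTime when $k$ is in binary.*

*Proof.* For (I), let $m=N$. Obtain $K$ from $H$ by deleting each window that returns on a stack $s$ while its centre has a letter $a_j\ne\bot$ with $j<s$.

For (II), let $m=k$. The vertices of $K$ are the triples $(W,i,s)$, with $W$ in $H$, $i\in[k]$ and $s\in[N]$, such that $W$ does not return on a stack other than $s$. An edge $W\to W'$ of $H$ gives an edge $(W,i,s)\to(W',i',s')$, with the same stack and bracket, whenever $(i',s')=(i,s)$ or $i'>i$.

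In both cases, compute $R$ by Lemma 9. Accept iff $(u,v)\in R$ and $(v,v)\in R$ for some vertex $u$ with an initial window and some vertex $v$ with a marked window. If we accept, Theorem 6(I) gives a run satisfying $\phi$, and the definition of $K$ makes it bounded as required.

Conversely, take a bounded run satisfying $\phi$. The path given by Lemma 3 and Theorem 6(II) lifts to $K$, and two nonzero marked cuts have the same vertex. The segment from $0$ to the first and the segment between them are $m$-ordered: rank an arc by its stack in (I), and by the phase of its return in (II). So we accept. The time bounds follow from Lemma 9, since $|K|\le m^2\,2^{\mathrm{poly}(n)}$. ∎

## 6 Conclusion

On runs with infinitely many cuts, Multi-CaRet model-checking with regularity constraints comes down to finding two finite good paths in one graph of exponential size. With at most $k$ contexts, this takes at most $k+1$ guessed vertices and $N+1$ context-free intersection tests. Scope-bounded runs need not have infinitely many cuts, so the argument does not cover them as it stands. We have also not determined the exact complexity of PBMC with a binary bound.

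## References

1. R. Alur, K. Etessami, and P. Madhusudan. A temporal logic of nested calls and returns. In *TACAS'04*, LNCS 2988, pages 467–481, 2004.
2. M. F. Atig. Model-checking of ordered multi-pushdown automata. *LMCS*, 8(3:20), 2012.
3. M. F. Atig, A. Bouajjani, M. Emmi, and A. Lal. Detecting fair non-termination in multithreaded programs. In *CAV'12*, 2012.
4. M. F. Atig, A. Bouajjani, K. Narayan Kumar, and P. Saivasan. Linear-time model-checking for multithreaded programs under scope-bounding. In *ATVA'12*, LNCS 7561, pages 152–166, 2012.
5. K. Bansal and S. Demri. A note on the complexity of model-checking bounded multi-pushdown systems. arXiv:1212.1485, 2012.
6. Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. *Z. Phonetik Sprachwiss. Kommunikationsforsch.*, 14:143–172, 1961.
7. B. Bollig, A. Cyriac, P. Gastin, and M. Zeitoun. Temporal logics for concurrent recursive programs: Satisfiability and model checking. In *MFCS'11*, LNCS 6907, pages 132–144, 2011.
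8. B. Bollig and P. Gastin. Non-sequential theory of distributed systems. arXiv:1904.06942, 2019.
9. A. Bouajjani, J. Esparza, and O. Maler. Reachability analysis of pushdown automata: Application to model-checking. In *CONCUR'97*, LNCS 1243, pages 135–150, 1997.
10. P. Chini, J. Kolberg, A. Krebs, R. Meyer, and P. Saivasan. On the complexity of bounded context switching. arXiv:1609.09728, 2016.
11. A. Cyriac, P. Gastin, and K. Narayan Kumar. MSO decidability of multi-pushdown systems via split-width. In *CONCUR'12*, LNCS 7454, pages 547–561, 2012.
12. J. Esparza, A. Kučera, and S. Schwoon. Model checking LTL with regular valuations for pushdown systems. *I&C*, 186(2):355–376, 2003.
13. S. La Torre, P. Madhusudan, and G. Parlato. A robust class of context-sensitive languages. In *LICS'07*, pages 161–170, 2007.
14. S. La Torre and M. Napoli. A temporal logic for multi-threaded programs. In *TCS 2012*, LNCS 7604, pages 225–239, 2012.
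15. A. Lal and T. Reps. Reducing concurrent analysis under a context bound to sequential analysis. *FMSD*, 35(1):73–97, 2009.
16. P. Madhusudan and G. Parlato. The tree width of auxiliary storage. In *POPL'11*, pages 283–294, 2011.
17. S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science*, 32:321–330, 1984.
18. S. Qadeer and J. Rehof. Context-bounded model checking of concurrent software. In *TACAS'05*, LNCS 3440, pages 93–107, 2005.
19. M. Vardi and P. Wolper. Reasoning about infinite computations. *I&C*, 115:1–37, 1994.
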